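# Instance-Optimal Error Control for Dual-Tree Gaussian Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual-tree algorithm for Gaussian summation must divide the error tolerance of each query among node pairs that are shared by many queries. We ask how close an error control rule can come to the best division chosen in hindsight. We give a deterministic rule that meets relative error $\epsilon$ with at most $2/(1-\epsilon)$ times the fewest splits that certify error $\epsilon/2$. This holds for every dataset, dimension and bandwidth, and the constant is best possible. Against a competitor that may use any partition into node pairs, the best deterministic ratio on balanced trees is $(\log N)^{1-o(1)}$. We also show that the token rule of Lee and Gray, with expansions of order $p$ in dimension $D$, visits $N^{1+D/(D+p)-o(1)}$ or more pairs on a regular grid at a suitable bandwidth. For density estimation in fixed dimension, the new rule visits $O(N)$ pairs at every bandwidth.

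## 1 Error Control in Gaussian Summation

Kernel density estimation and many related methods need the sums
$$G(x_q)=\sum_{r=1}^N w_rK(\|x_q-x_r\|),\qquad K(\delta)=e^{-\delta^2/2h^2},$$
at $M$ *query points* $x_q\in\mathbb R^D$, given $N$ *reference points* $x_r$ with weights $w_r>0$. Each sum is wanted to relative error $\epsilon\in(0,1)$. For a set $R$ of $N_R$ reference points, we write $W_R$ for its weight and $G_R$ for its contribution. The total weight is $W$.

**Dual-tree recursion.** The algorithms of (Gray & Moore, 2001; 2003) build a tree on each point set and visit pairs $(Q,R)$ of a query node and a reference node. A pair is either split or approximated. The simplest approximation is the finite-difference (FD) estimate, whose error is at most
$$E_{FD}=\tfrac12W_R\big(K(\delta^{min}_{QR})-K(\delta^{max}_{QR})\big),$$
where $\delta^{min}_{QR}$ and $\delta^{max}_{QR}$ are the extreme distances between the bounding boxes. Building on (Greengard & Strain, 1991), the algorithm of (Lee & Gray, 2006) also uses direct Hermite evaluation (DH), direct local accumulation (DL) and Hermite-to-local translation (H2L).

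**Dividing the tolerance.** The original rule gives $R$ the fraction $W_R/W$ of the allowed error. (Lee & Gray, 2006) stores the unused part of this share as *tokens* for later pairs, and reports savings of 10–15% in higher dimensions. This leaves open how much a perfect rule would save, and whether a simple rule can approach it. Later analyses (Ram et al., 2009; Curtin et al., 2015) bound the running time through expansion constants of the data. Worst-case algorithms are also known for the closely related attention problem (Gupta et al., 2025; Huang & Chen, 2026). We know of no result that compares a rule with the best allocation for the given input.

**Tree approximation.** For a *single* additive error, near-best refinement of a tree is due to (Binev & DeVore, 2004) and (Binev, 2018); see also (Binev et al., 2020). This covers one query. With $M$ queries there are $M$ constraints, and one split may serve any number of them. Applying the single-error theorem to each query can lose a factor $M$, while applying it to the summed error controls only the average. For adaptive finite elements with several goals, optimal convergence rates are known (Becker et al., 2026). When the direction of each split is free, optimal partitions can be found by dynamic programming over all rectangles (Donoho, 1997), which here takes $\Theta(MN)$ time.

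**This paper.** Section 3 gives a *deadline rule* whose ratio to the optimum does not depend on $M$, and Section 4 shows that this ratio is optimal. For $M=1$ the rule orders its splits exactly as Binev's algorithm does. Our analysis uses the payment argument of primal-dual covering and caching algorithms (Bar-Yehuda & Even, 1981; Young, 2002; Koufogiannakis & Young, 2013). Section 5 competes with all partitions into node pairs, in time nearly linear in the size of the best one, and proves a nearly matching lower bound. Section 6 separates the token rule from the deadline rule by a power of $N$.

## 2 Plans and the Stopping Test

Both trees are binary, with one point in each leaf. *Visiting* a pair $(Q,R)$ produces a polynomial $P_{QR}$ and a bound $E_{QR}$ with
$$|P_{QR}(x_q)-G_R(x_q)|\le E_{QR}\quad\text{for all }x_q\in Q.$$
For two leaves, $E_{QR}=0$. Polynomials are written about a common origin and have at most $\kappa$ coefficients, with $\kappa=1$ for FD. We count exact arithmetic operations and assume that the trees and their moments have been built.

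The bounds are *subadditive* if, for every child $Q'$ of $Q$,
$$E_{Q'R}\le E_{QR},\qquad E_{Q,R.l}+E_{Q,R.r}\le E_{QR}.$$
This holds whenever $E_{QR}/W_R$ does not increase as the nodes shrink. Examples are FD, the H2L bound of (Lee & Gray, 2006) with expansions centered in the bounding boxes, and the smaller of the two.

We say that $(Q,R)$ *serves* $x_q$ if $x_q\in Q$. An *$\eta$-plan* is a partition of the $M\times N$ kernel matrix into node pairs such that, for every query,
$$\sum_{(Q,R)\text{ serves }x_q}E_{QR}\le\eta\,G(x_q).$$
The right side uses the true sum, so a plan may be chosen with full knowledge of the answers. We compare algorithms that run at tolerance $\epsilon$ with $\eta$-plans, and assume throughout that
$$\theta=\eta(1+\epsilon)/\epsilon<1.$$

Our algorithms do not know $G$. The first lemma supplies the test that they use instead.

**Lemma 1.** Stopping test: *Let $G>0$ and $|S-G|\le E$. If $E\le\epsilon S$, then $S-E^2/S$ approximates $G$ to relative error $\epsilon$. Otherwise $E>0$ and $\eta G\le\theta E$.*

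*Proof.* In the first case $S>E\ge0$. Since $S-E\le G\le S+E$, the ratio of $(S^2-E^2)/S$ to $G$ lies between $1-E/S$ and $1+E/S$. In the second case $E>\epsilon(G-E)$, so $E>\epsilon G/(1+\epsilon)$. □

Until Section 6 we use only that kernel values lie in $[0,1]$ and that every $G(x_q)$ is positive.

## 3 The Deadline Rule

Fix a *splitting policy*, which says for each pair whether to split $Q$, $R$ or both. The usual recursion splits both. The policy arranges pairs in a *pair tree*, starting from the pair of roots. Let $\mathrm{OPT}(\eta)$ be the fewest splits that produce an $\eta$-plan.

The algorithm in Figure 1 sweeps through the queries from left to right. A visited, unsplit pair is *active* while it serves the current query. There is one global clock $t$, and a pair that becomes active receives the deadline $t+1/E_{QR}$, where $1/0=\infty$. While the current query fails the stopping test, the clock moves to the earliest active deadline and that pair is split.

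```
Activate(v):    deadline(v) = t + 1/E_v, insert v in the heap
                E += E_v, P += P_v
Deactivate(v):  delete v from the heap, E -= E_v, P -= P_v

Sweep(Q)
  forall v in Q.list, Activate(v)
  if leaf(Q), with point x_q
    while E > ε P(x_q)
      v = active pair of least deadline, t = deadline(v)
      Deactivate(v), remove v from its list
      forall children u = (Q', R') of v
        visit u, add u to Q'.list
        if x_q ∈ Q', Activate(u)
    output P(x_q) - E² / P(x_q)
  else Sweep(Q.l), Sweep(Q.r)
  forall v in Q.list, Deactivate(v)
```

Figure 1: The deadline rule. Initially $t$, $E$ and $P$ are zero, and the pair of roots is in the list of the query root.

**Theorem 1.** Instance optimality: *For subadditive bounds and any splitting policy, the deadline rule meets relative error $\epsilon$ at every query. Its number of splits satisfies*
$$n\le\frac{\mathrm{OPT}(\eta)}{1-\theta}$$
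*simultaneously for all $0\le\eta<\epsilon/(1+\epsilon)$. It makes at most $4n+1$ visits and $O(\kappa(M+n)+n\log n)$ other operations.*

*Proof.* The visited, unsplit pairs always partition the kernel matrix. At a query leaf, the active pairs are exactly those among them that serve $x_q$. Hence $|P(x_q)-G(x_q)|\le E$, and Lemma 1 gives correctness. If the test fails then $E>0$, so some active pair has a finite deadline and can be split.

Let every active pair $v$ *earn* money at rate $E_v$ as the clock advances. A pair is active for at most one uninterrupted period, and the clock never passes an active deadline. So every pair earns at most 1, and every split pair earns exactly 1. The total earnings $Z$ are therefore at least $n$.

Let $I$ be the set of pairs split in an optimal $\eta$-plan. Consider an advance of the clock, made for a query $x_q$ that fails the test. Money is earned at total rate $E$. Each active pair outside $I$ lies at or below a pair of the optimal plan that serves $x_q$. The active pairs have disjoint reference nodes, so subadditivity and Lemma 1 give
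$$\sum_{v\text{ active},\ v\notin I}E_v\le\eta\,G(x_q)\le\theta E.$$
Thus at least the fraction $1-\theta$ of all earnings goes to $I$. Consequently $(1-\theta)n\le(1-\theta)Z\le|I|$.

Each visited pair is activated and deactivated at most once, and the test is evaluated $M+n$ times. This gives the operation count. □

At $\eta=\epsilon/2$ the ratio is $2/(1-\epsilon)$, which is below $2.03$ for $\epsilon=0.01$. If splitting $v$ has a known cost $c_v>0$, the deadline $t+c_v/E_v$ gives the same ratio for total cost, by the same proof.

Splitting the active pair of largest error would not suffice. Let $k\ge2$ be a power of two, and suppose that $\epsilon P(x_q)=\epsilon G(x_q)=2k$ throughout. Let the root split into two pairs that serve all queries. The first has error $2k$ and is always split on the reference side. The second has error $k$ and is first split into single queries. Errors halve at each reference split, dropping to zero when they fall below 1 in the first part or below 2 in the second. The largest-error rule removes the second part for each query separately, in at least $M(k-1)$ splits. Removing the first part gives an $\epsilon/2$-plan in $4k$ splits.

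## 4 Optimality of the Constant

Call an algorithm *black-box* if it learns about the sums only through the values $(P_{QR},E_{QR})$ of the pairs it visits, and is correct for all kernel matrices consistent with them. The deadline rule is black-box. Under a splitting policy, a pair is visited by splitting its parent.

**Theorem 2.** *For $0<\theta<1$, no deterministic black-box algorithm guarantees $n\le C\cdot\mathrm{OPT}(\eta)$ for all subadditive bounds with a constant $C<1/(1-\theta)$.*

*Proof.* Take one query, a large power of two $k$, and an integer $T$. Use unit weights and a complete reference tree of depth greater than $T+\log_2k+1$. Mark one leaf below each of the $k$ nodes at depth $\log_2k$, which defines $k$ disjoint paths. The unmarked leaves have equal kernel values with total $b=k(1-\epsilon)/(2\epsilon)-1$. We take the tree deep enough that these values are at most 1.

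An internal node with $j$ marked leaves reports $E=j/2$, and reports its unmarked sum plus $j/2$ as $P$. These reports are valid when all marked values are 0, and also when all are 1. Since $(1-\epsilon)(b+k)>(1+\epsilon)b$, no output suits both cases. The algorithm therefore makes more than $T$ splits.

Set all marked values to 1. Choose the $k'=\lceil(1-\theta)k\rceil+1$ paths that received the fewest of the first $T$ splits. Together they received at most $k'T/k$. On a chosen path that received $x$ splits, make the reports exact from $x+1$ steps below its top. The bounds remain subadditive, and the first $T$ splits reveal the same values.

Now split down to depth $\log_2k$, and follow each chosen path until it is exact. The remaining error is
$$(k-k')/2\le(\theta k-1)/2\le\theta k/2-\eta=\eta(b+k).$$
Hence $\mathrm{OPT}(\eta)\le2k+k'T/k$. Let $T$ and then $k$ tend to infinity. □

Letting $\theta\to1$ shows that some gap between $\eta$ and $\epsilon$ is necessary for any constant ratio.

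## 5 Competing with Every Partition

We now drop the splitting policy and the assumption of subadditivity. Let $\mathrm{OPT}^*(\eta)$ be the fewest pairs in any $\eta$-plan. Let $d=d_Q+d_R+1$, where $d_Q$ and $d_R$ are the depths of the two trees.

This benchmark also includes the choice of approximation method. Fix $D$ and the maximum order. Let a visit return the best of FD, H2L, DH if $Q$ is a leaf, and DL if $R$ is a leaf. Such a visit takes constant time. A DH step on a general pair can be replaced by $N_Q$ pairs with one query each, a DL step by $N_R$ pairs with one reference each, and an exhaustive step by $N_QN_R$ pairs. No query's total bound increases. So any assignment of methods and orders that has cost $C$ and certifies tolerance $\eta$ gives an $\eta$-plan with $O(C)$ pairs.

**The flow rule.** The *parents* of a pair are obtained by replacing one of its two nodes by that node's parent. Let $V$ be the set of visited pairs, initially just the pair of roots. A pair is *pending* if it is outside $V$ and has a parent in $V$.

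We again sweep the queries from left to right. For the current query $x_q$, define
$$f(R)=\min\Big\{f(R.l)+f(R.r),\ \min_{(Q,R)\in V,\ x_q\in Q}E_{QR}\Big\}.$$
At a leaf $\{x_r\}$ the first term is replaced by $w_r$, which bounds the error of the estimate 0. Following the minimizing choices and adding their polynomials gives an estimate $S$ of $G(x_q)$ with error at most $E=f(\text{root})$. If $E\le\epsilon S$, we output $S-E^2/S$ and move to the next query.

Otherwise a flow of unit rate enters the reference root. At each node it is divided between the children in proportion to their values of $f$. Positive flow enters only nodes with $f>0$, so this is well defined. Write $\phi(R)$ for the rate through $R$. Every pending pair $(Q,R)$ that serves $x_q$ earns at rate $\phi(R)$, and earnings are kept from one query to the next. When some pairs reach earnings 1, all of them are visited as one batch. We then update $f$ and repeat the test.

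The next lemma limits how fast money is paid out.

**Lemma 2.** *After each batch, $V$ contains every parent of each of its members. The total rate of earning is at most $d$.*

*Proof.* We use induction on batches. Suppose that $v$ joins $V$, and let $v'$ be a parent whose visit made $v$ pending. If $v$ has another parent $u$, then $u$ and $v'$ have a common parent. By induction, that common parent was in $V$ once $v'$ was. Hence $u$ was pending or visited whenever $v$ was earning. While pending, $u$ earned at least as fast as $v$, because its two nodes contain those of $v$. So $u$ joins $V$ no later than $v$.

The flow is a convex combination of root-to-leaf paths, so it suffices to bound the number of earning pairs for one path. Index the pairs that serve $x_q$ and have their reference node on this path by the two depths $(i,j)$. If $(i+s,j+s)$ is pending with $s\ge1$, then one of its parents is in $V$, and so $(i,j)\in V$. Each of the $d$ diagonals $i-j=\text{const}$ therefore holds at most one pending pair. □

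**Theorem 3.** *The flow rule meets relative error $\epsilon$ at every query, and*
$$|V|\le\frac{2d}{1-\theta}\,\mathrm{OPT}^*(\eta).$$
*Besides its visits, it takes $O(\kappa(M+N+d|V|))$ operations.*

*Proof.* Correctness follows from Lemma 1. Let $\Pi$ be an optimal $\eta$-plan.

We first arrange $\Pi$ in a tree. Suppose that $(Q,R)$ is partitioned into two or more node pairs. The partition cannot contain both a pair $(Q,R')$ and a pair $(Q',R)$, since these would intersect. So it refines either the split of $Q$ or the split of $R$. By induction, $\Pi$ is the leaf set of a binary tree $\mathcal T$ of one-sided splits, with $2|\Pi|-2$ non-root members.

Suppose that $x_q$ fails the test. From $f(R)\le f(R.l)+f(R.r)$, induction down the reference tree gives $\phi(R)\le f(R)/E$. Let $(Q_i,R_i)$ be the pairs of $\Pi$ that serve $x_q$. The $R_i$ partition the references, so $\sum_i\phi(R_i)=1$. The visited pairs among them satisfy
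$$\sum_{(Q_i,R_i)\in V}\phi(R_i)\le\frac1E\sum_iE_{Q_iR_i}\le\frac{\eta\,G(x_q)}E\le\theta.$$

Assign each unvisited $(Q_i,R_i)$ to the first unvisited pair on its path from the root of $\mathcal T$. That pair is pending and serves $x_q$. Its reference node contains all the disjoint sets $R_i$ assigned to it, so it earns at least their combined flow. Hence the non-root members of $\mathcal T$ earn at total rate at least $1-\theta$.

No pair earns more than 1. The flow therefore runs for total time at most $(2|\Pi|-2)/(1-\theta)$. Every visited pair except the first has earned 1, so Lemma 2 gives the bound on $|V|$.

It remains to simulate the flow. At each reference node $R$ we keep the following data, for query nodes on the current path only:

- A stack of visited pairs with running minima of their bounds. By Lemma 2 these pairs form a prefix of the query path.
- The value $f(R)$ and its polynomial.
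- The cumulative flow $\Phi(R)$, and the part of it not yet passed to the children.
- A linked queue of pending pairs. A pair inserted when $\Phi(R)=a$ is due when $\Phi(R)=a+1$, so the queue stays sorted.
- The further flow $\tau(R)$ into $R$ after which some pair at or below $R$ is due.

The value $\tau(R)$ is the least of three numbers: the amount needed by the head of the queue, and each child's $\tau$ divided by that child's share of the flow. To reach the next batch, we add $\tau(\text{root})$ units at the root. We then pass the flow down along the nodes where $\tau$ becomes zero, and collect all due pairs before changing $f$.

To insert or delete a pair at $R$, we pass the delayed flow down the path to $R$ and recompute on the way back. Shares change only on this path, so the delayed flow elsewhere remains valid. Each such update takes $O(\kappa d)$ time.

At most $4|V|$ pairs ever become pending, and a search tree detects duplicates in $O(\log MN)=O(d)$ time. A pair whose query node has not been reached waits in a list at that node. It is removed when the sweep leaves that node. Each pair thus causes $O(1)$ updates. □

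For balanced trees the ratio in Theorem 3 is $O(\log MN)$. The next theorem shows that this is nearly optimal, even for algorithms that may visit any pair at any time.

**Theorem 4.** *Let $M=N=2^{k+1}$, with complete trees. For every deterministic black-box algorithm there are subadditive bounds on which it makes $\Omega(k/\log^2k)\cdot\mathrm{OPT}^*(0)$ visits.*

*Proof.* Take unit weights and all kernel values equal to $g=(1-\epsilon)/(4N)$. A *good* pair reports its exact contribution with $E=0$. A *bad* pair reports $P=E=N_R/2$. These bounds are subadditive whenever every pair containing a bad pair is bad. To begin with, let a pair with depths $(i,j)$ be bad if and only if $i+j\le k$.

Put $T=2^k$. A good pair covers at most the fraction $2^{-k-1}$ of the matrix. So after at most $T$ visits, some entry lies in no visited good pair. We could change this entry to 1, and make every larger pair containing it bad, without changing any report received. Its row sum would rise from $(1-\epsilon)/4$ to at least 1, and no output suits both. The algorithm therefore makes more than $T$ visits.

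Now redefine a pair to be bad only if it contains one of the bad pairs among the first $T$ visits. These $T$ reports are unchanged, so the algorithm still makes more than $T$ visits.

Put $s=\lceil\log_2k\rceil$. For $0\le j\le k-s$, split the references to depth $j$, and then split only the queries until every pair is good. This gives a 0-plan with $2^j+B_j$ pairs, where $B_j$ counts the bad pairs of reference depth $j$.

At most $2^{k-s+1}$ of these bad pairs have $i+j\le k-s$. Each of the others lies fewer than $s$ levels above one of the first $T$ visited pairs, in both trees. Over all $j$, there are at most $Ts^2$ such pairs. Averaging over $j$ gives
$$\mathrm{OPT}^*(0)\le3\cdot2^{k-s}+\frac{Ts^2}{k-s+1}=O\!\left(\frac{T\log^2k}{k}\right).\qquad\square$$

## 6 Cost Across Bandwidths

We return to Gaussian density estimation. The queries and references are the same $N$ distinct points of $[0,1)^D$, all weights are 1, and each sum includes the query's own term. Constants in this section may depend on $D$, the tolerances, the expansion order and the leaf size. They never depend on the points or on $h$.

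*Cells* are obtained by repeatedly halving the unit cube, taking the coordinates in cyclic order. The cell of a node is the smallest cell containing its points, and halving that cell gives the children. The *size* of a node is the diameter of its cell, or zero for a leaf. Our policy splits the larger node of a pair, and both nodes if there is a tie.

Divide space into dyadic cubes with a common side in $(h/2,h]$. Let $n_r$ be the number of points in the cube containing $x_r$, and let $n_0=\min_rn_r\ge1$.

**Theorem 5.** *With FD alone, $\mathrm{OPT}(\eta)=O(N/n_0)$ for every fixed $\eta\in(0,1)$. Hence, at every bandwidth, the deadline rule makes $O(N/n_0)$ visits and takes $O(N\log N)$ time.*

*Proof.* For a pair $(Q,R)$, let $\Delta$ be the larger size and let $\delta=\delta^{min}_{QR}$, so that $\delta^{max}_{QR}\le\delta+2\Delta$. Put $\rho_r=2h\sqrt{\log(An_r/n_0)}$ for a large constant $A$. We form a plan by stopping as soon as one of the following holds:

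1. $\Delta(\delta+\Delta)\le\eta h^2/4$;
2. $\delta\ge\Delta$, and $\delta\ge\rho_r$ for all $x_r\in R$.

In case 1, $K(\delta^{min}_{QR})/K(\delta^{max}_{QR})\le e^{\eta/2}\le1+\eta$. So $E_{FD}\le\frac\eta2G_R(x_q)$ for each $x_q\in Q$.

In case 2 we have $\|x_q-x_r\|\le3\delta$, and so
$$E_{FD}\le\sum_{x_r\in R}e^{-\delta^2/4h^2}e^{-\delta^2/4h^2}\le\sum_{x_r\in R}\frac{n_0}{An_r}\,e^{-\|x_q-x_r\|^2/36h^2}.$$
Summing cube by cube, these errors total $O(n_0/A)$ for each query. The query's own cube gives $G(x_q)\ge n_0e^{-D/2}$. For large $A$ the total is therefore at most $\frac\eta2G(x_q)$, and we have an $\eta$-plan.

We count splits by packing, as in (Callahan & Kosaraju, 1995). In any visited pair, each non-root node has a parent of size at least $\Delta$.

Fix a scale $a>0$. A node of size below $a$ whose parent has size at least $a$ consists of all the points in one cell of the first level with diameter below $a$. Nodes of size at least $a$ have distinct cells, and they are fewer than the nodes of the first kind. Two facts follow:

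- For $a\le\rho$, a ball of radius $\rho$ contains $O((\rho/a)^D)$ nodes that have size at most $\rho$ and a parent of size at least $a$.
- There are $O(N/n_0)$ nodes of size at least $h\sqrt{\eta/8}$, because there are at most $N/n_0$ nonempty cubes.

Consider a split pair with $\delta<\Delta$. Failure of condition 1 gives $\Delta>h\sqrt{\eta/8}$. So there are $O(N/n_0)$ choices for its larger node. The first fact, with $a=\Delta$ and $\rho=3\Delta$, leaves $O(1)$ choices for the other node.

Every other split pair has $\Delta\le\delta<\rho_r$ for some $x_r\in R$. Charge it to the cube of $x_r$. Failure of condition 1 gives $\Delta>\eta h^2/(8\rho_r)$, and both nodes lie within $O(\rho_r)$ of the center of this cube. By the first fact, the cube is charged $O((\rho_r/h)^{4D})=O(n_r/n_0)$ times. These charges sum to $O(N/n_0)$.

The claim about the deadline rule follows from Theorem 1 with $\eta=\epsilon/2$. □

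**The token rule.** In (Lee & Gray, 2006, Section 5), each query node holds a lower bound $G_Q^{min}$ and a balance $W_T$, initially zero. A pair may be approximated by a method with bound $E$ if
$$\frac{WE}{\epsilon\,G_Q^{min}}\le W_R+W_T.$$
The balance of $Q$ then becomes the difference of the two sides. FD is used whenever it is allowed. A pair that is not approximated is split on both sides, except that a pair of leaves is computed exhaustively and adds $W_R$ to the balance.

We allow any traversal order, any constant leaf size, and any lower bounds with $1\le G_Q^{min}\le\min_{x_q\in Q}G(x_q)$. This includes exact knowledge of the minimum.

We need one property of the DH, DL and H2L bounds, which can be read off from Lemmas 4–6 of that paper. At order $j\ge1$, each is at least
$$c\,W_R\,e^{-(\delta_{QR}^{min})^2/4h^2}\min(r_Q,r_R)^j.\tag{1}$$
Here $c>0$ depends only on $D$ and $j$, and $hr_Q$ and $hr_R$ are the $\ell_\infty$ radii of the nodes about their expansion centers.

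**Theorem 6.** *Fix $D$, $\epsilon$ and a maximum order $p\ge1$. Take the regular grid of $N=2^{Dk}$ points, and choose $h$ so that $m=Nh^D$ equals $N^{D/(D+p)}$. The token rule makes at least $N^{1+D/(D+p)}/(\log N)^{O(1)}$ visits. On the same trees, the deadline rule with FD alone makes $O(N^{p/(D+p)})$.*

*Proof.* On this grid our policy always splits both nodes, and $n_0=\Theta(m)$. The second claim is thus Theorem 5.

In a run of the token rule, every visited pair has $N_Q=N_R$. Its cells have sides $\Theta(s)$, where $s=(N_R/N)^{1/D}$. Put $L=\log(N/\epsilon)$.

We first bound the error spent at one query node. A pair with $\delta^{min}_{QR}\ge h\sqrt{2L}$ has $E_{FD}\le\epsilon W_R/N$, so it is never split. Every $R$ visited with $Q$ therefore lies within $O(s+h\sqrt L)$ of $Q$. These nodes are disjoint and have total weight $O((N_Q+m)L^{D/2})$. Each adds at most its weight to the balance of $Q$, which stays nonnegative. Since $G(x_q)=O(m)$, we obtain
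$$\sum_{R\text{ approximated at }Q}E=O\!\left(\frac{m(N_Q+m)L^{D/2}}N\right).\tag{2}$$

Call an entry $(x_q,x_r)$ *near* if $h\le\|x_q-x_r\|\le2h$. Each query has $\Omega(m)$ near entries. We claim that if a pair contains a near entry and $N_R$ exceeds a suitable constant, then every method has
$$E=\Omega\big(N_R\min\{1,(N_R/m)^{p/D}\}\big).\tag{3}$$
For the series methods this follows from (1), because $\delta^{min}_{QR}\le2h$ and $r_Q,r_R=\Omega(s/h)$, where $s/h=(N_R/m)^{1/D}$. For FD, the interval $[\delta^{min}_{QR},\delta^{max}_{QR}]$ has length $\Omega(s)$ and meets $[h,2h]$. It therefore contains a subinterval of $[h/2,3h]$ of length $\Omega(\min\{s,h\})$. There $|K'|=\Omega(1/h)$, which proves (3).

If $N_R\ge m$, then (2) gives $E=o(N_R)$, contradicting (3). So for large $N$, no near entry is approximated in such a pair.

Fix a query and a threshold $n_1$ that exceeds both the leaf size and the constant above. Consider its near entries that are approximated in pairs with $n_1\le N_R<m$. Apply (3) to these pairs, and sum (2) over the $O(\log N)$ query nodes involved. The number of such entries is
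$$O\!\left(\frac{m^2L^{D/2+1}}{N}\Big(\frac m{n_1}\Big)^{p/D}\right)=O\big(mL^{D/2+1}n_1^{-p/D}\big),$$
where we used $m^{1+p/D}=N$.

Take $n_1=(CL^{D/2+1})^{D/p}$ with $C$ large. Then at least half of the near entries of every query are handled in pairs with $N_Q=N_R<n_1$. Each such pair holds fewer than $n_1^2$ entries, so there are $\Omega(Nm/n_1^2)$ of them. □

## 7 Comparison and Conclusions

The table gives the exponents of $N$ in Theorem 6 for the dimensions and maximum orders used in the experiments of (Lee & Gray, 2006). It counts visits, ignoring logarithmic factors. Both rules also spend linear time on the output.

| $D$ | 2 | 3 | 5 | 7 | 10 | 16 |
|---|---|---|---|---|---|---|
| Maximum order $p$ | 8 | 6 | 4 | 1 | 1 | 1 |
| Token rule, at least | 6/5 | 4/3 | 14/9 | 15/8 | 21/11 | 33/17 |
| Deadline rule on the same input, at most | 4/5 | 2/3 | 4/9 | 1/8 | 1/11 | 1/17 |

That paper observed that finite differences slow down at intermediate bandwidths, and used series expansions as the remedy. Theorems 5 and 6 show that, in fixed dimension, the superlinear number of visits comes from the error allocation. Expansions of fixed order do not remove it, whereas the deadline rule removes it with no expansions at all.

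These two theorems are asymptotic, and their constants grow at least exponentially with $D$. We have run no experiments and make no claim about timings at practical sizes. The visit bounds of Theorems 1 and 3 have no hidden constants and hold on every input.

The lower bounds in Theorems 2 and 4 concern deterministic black-box algorithms. It remains open whether the factor $(\log\log N)^2$ between Theorems 3 and 4 can be removed, and whether randomization allows a constant ratio against all partitions.
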